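# Beacon-referenced Pursuit Along Planar, Spherical and Knotted Routes in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by patrol tasks for vehicles with limited sensing, this paper asks which closed routes can be produced by the beacon-referenced constant bearing (CB) law of Galloway and Dey. We consider one unit-speed agent that divides its attention among finitely many fixed beacons. We prove that every smooth oriented simple closed curve in a plane or on a sphere can be approximated in $C^1$, for a suitable choice of beacons and parameters, by an exponentially stable periodic orbit that attracts almost every initial position and heading in space. Every smooth knot type is also realized by such an orbit. Some restriction on the route is necessary: there are smooth closed space curves that no choice of beacons can approximate in $C^1$. The construction gives no bound on the number of beacons or on the gain.

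## 1 Introduction

A vehicle that cannot stop, such as a fixed-wing aircraft, keeps station by travelling along a closed route, and it is often desirable to do this by sensing directions alone. In constant bearing (CB) pursuit, an agent tries to hold a fixed angle between its velocity and the line of sight to a target. Galloway & Dey (2015; 2018a) showed that attention to a fixed beacon lets the designer set the center and radius of a planar circling formation, and they then carried this idea into three dimensions (Galloway & Dey, 2018b). For a later law that needs only bearings, Galloway & Dey (2019) derived circular motions of one or two agents around one or two beacons. They left open the stability of these circles, and also the behavior of the law when attention is shared among arbitrarily many targets.

Other bearing-only methods have similarly simple limiting motions. Estimator-based schemes make agents circle a target (Deghat et al., 2014; Li et al., 2018), while laws that use many landmarks bring an agent to a point (Trinh et al., 2015; Karimian & Tron, 2020; Cheah et al., 2026). General curves can be followed by controllers that sense the curve itself (Zhang et al., 2004) or know the vehicle's position (Yao et al., 2021). The CB law has no state and computes no position. It only adds up one fixed response per beacon. We know of no earlier result on steering such a law onto general routes.

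In the present work we prove three results for a single agent with fixed beacons.

- Every smooth oriented simple closed curve in a plane or on a sphere is a $C^1$ limit of almost globally attracting periodic orbits of the law. Every smooth knot type contains such an orbit (Theorem 6.1).
- Some smooth closed space curves are not $C^1$ limits of trajectories, whatever the number of beacons and the gain (Theorem 7.2).
- With two distinct beacons, whenever the circle found by Galloway and Dey exists, it attracts every state with nonzero angular momentum about the beacon axis (Proposition 3.1).

The difficulty is that bearings do not weaken with distance and attention cannot be negative, so beacons cannot simply be assigned to separate parts of a route. We show that, for motion tangent to concentric spheres, the law can nevertheless imitate the effect of two arbitrary potentials. We then use the distance to the center as a slow variable. The agent locks onto a simple cycle on an outer sphere, and as it drifts inward this cycle is deformed into the desired route. An agent that has not locked on is sent back outward.

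Slow drift along a family of cycles is a classical idea (Pontryagin & Rodygin, 1960). Building a robust orbit first, and then approximating its field within a restricted class, is the strategy of Enciso & Peralta-Salas (2012; 2019) for knotted field lines. Their results concern the existence of orbits, whereas we must also control almost all other trajectories.

Section 2 sets up the model, and Section 3 treats two beacons. Sections 4 and 5 develop the two design tools, which are potentials for large arrays and deformations of cycles on a sphere. Section 6 proves the main theorem, and Section 7 gives the obstruction.

## 2 Modeling the Agent and Its Control

### 2.1 Steering by Bearings to Many Beacons

The agent has position $r\in\mathbb R^3$ and velocity $x\in S^2$. Write $\Pi=I-xx^T$ and $e_b=(r-b)/|r-b|$. An *array* is a finite set of beacons $b_j\in\mathbb R^3$ with weights $w_j>0$ and CB parameters $a_j\in[-1,1]$. Its closed-loop dynamics are

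$$
\dot r=x,\qquad \dot x=\Pi F,\qquad F=-\sum_j w_j\,(x\cdot e_{b_j}-a_j)\,e_{b_j}. \tag{1}
$$

This is the law of Galloway & Dey (2019), with gain $\mu=\sum_j w_j$ and attention weights $w_j/\mu$. Multiplying all lengths by a constant and dividing the weights by it rescales the trajectories.

### 2.2 Attracting Routes

We call an oriented closed curve an *attracting route* of an array if it is traced by an exponentially stable periodic orbit of (1), and if, for almost every initial state in $\mathbb R^3\times S^2$, the solution exists for all $t\ge0$ and converges to that orbit. The law is undefined at the beacons, but this affects only a null set.

**Lemma 2.1.** *For any array, almost every solution of (1) exists for all $t\ge0$.*

*Proof.* The divergence of (1) is bounded, since it involves only derivatives in $x$. Consider solutions that start at distance at least $d_0$ from the beacons and hit one before time $T$. For $d<d_0$, each spends time at least $d$ within distance $d$ of a beacon. That region has volume $O(d^3)$. By Liouville's formula and Fubini's theorem, the initial states have measure $O(d^2)$. Let $d\to0$, and take a countable union over $d_0$ and $T$. ∎

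## 3 Configuration I: Two Beacons

We begin with beacons at $(0,0,\mp b)$, where $b>0$. Let $\rho_j=|r-b_j|$ and $c_j=-w_ja_j$. Galloway & Dey (2019, Proposition 3.1) showed that a circling equilibrium exists exactly when $c_1+c_2>0$, which we now assume.

Let $R$ be the distance to the beacon axis and $x_\theta$ the azimuthal velocity, and put $\ell=Rx_\theta$. The vector $F$ has no moment about the axis, so $\dot\ell=-(F\cdot x)\ell$. When $\ell\neq0$, it follows that

$$
V=c_1\rho_1+c_2\rho_2-\log|\ell| \quad\text{satisfies}\quad \dot V=-\sum_j w_j(x\cdot e_{b_j})^2 .
$$

Similar logarithmic functions appear in Justh & Krishnaprasad (2005).

With $\rho_\pm=(\rho_1\pm\rho_2)/2$ we have $b^2R^2=(\rho_+^2-b^2)(b^2-\rho_-^2)$. Hence $V=V_0-\log|x_\theta|$, where

$$
V_0=(c_1+c_2)\rho_+-\tfrac12\log(\rho_+^2-b^2)+(c_1-c_2)\rho_--\tfrac12\log(b^2-\rho_-^2)+\log b .
$$

On $\{\rho_+>b,\ |\rho_-|<b\}$, the function $V_0$ is proper and has positive definite Hessian. Its only critical point is therefore a nondegenerate minimum, and the sublevel sets of $V$ are compact.

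Off the axis, the two bearings span the meridian plane. Thus $\dot V\equiv0$ forces circular motion about the axis, and then (1) gives $\nabla V_0=0$. At this circle, a small displacement $y$ in the meridian plane obeys the linearized equation

$$
\ddot y+\Big(\sum_j w_je_{b_j}e_{b_j}^T\Big)\dot y+(\nabla^2V_0)\,y=0,
$$

in which both matrices are positive definite.

**Proposition 3.1.** *For two distinct beacons with $w_1a_1+w_2a_2<0$, every solution with $\ell(0)\ne0$ converges exponentially to the circling equilibrium. Its direction of travel is given by the sign of $\ell(0)$.*

*Proof.* LaSalle's principle gives convergence, and the linearization gives the exponential rate. ∎

## 4 Potential Representation for Large Arrays

We first allow continuous distributions of beacons with signed weights.

**Lemma 4.1.** *For $\mathcal U,\mathcal W\in C_c^\infty(\mathbb R^3)$, put $c=-\Delta^2\mathcal U/8\pi$. There is a continuous function $\omega=O((1+|b|)^{-8})$ such that*

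$$
\int c(b)\,e_b\,db=\nabla\mathcal U,\qquad 
\int\omega(b)\big(e_be_b^T-\tfrac13I\big)\,db=\nabla^2\mathcal W-\tfrac13(\Delta\mathcal W)I .
$$

*Proof.* The first identity follows from $\Delta^2|r|=-8\pi\delta_0$.

The entries of the second kernel have the form $P(v)/|v|^2$, where $v=r-b$ and $P$ is a harmonic quadratic. The Fourier transform of such a function is $C_*\,\mathrm{p.v.}\,P(k)/|k|^5$, with a real constant $C_*\ne0$ independent of $P$ (Stein, 1970, Chapter III, Theorem 5). We may therefore take $\hat\omega=-C_*^{-1}|k|^5\hat{\mathcal W}$. Then $\omega$ is a constant multiple of $|b|^{-2}*\Delta^3\mathcal W$. For large $|b|$, moving the six derivatives onto the kernel gives the stated decay. ∎

Positive weights can be recovered at no cost if we look only at *tangential* states, meaning those with $r\ne0$ and $x\cdot r=0$. For $0<\tau<1/8$, let $\Omega_\tau$ be the union of the two shells $\big||r|-1\big|<\tau$ and $\big||r|-2\big|<\tau$.

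**Lemma 4.2.** *Let $\mathcal U,\mathcal W,\mathcal G\in C_c^\infty(\mathbb R^3)$, with $\Delta^2\mathcal G=0$ in $\Omega_\tau$, and let $\Omega'\subset\Omega_\tau$ be compact. There is an array with no beacons in $\Omega_\tau$ such that, on tangential states,*

$$
\Pi F=-\Pi\big(\nabla\mathcal U+\nabla\mathcal G+(\nabla^2\mathcal W)x\big)+O(\tau).
$$

*The error bound is uniform wherever $F$ is defined, and holds in $C^1$ over $\Omega'$. Its constant depends only on $\mathcal U$ and $\mathcal W$.*

*Proof.* Apply Lemma 4.1 to $\mathcal U+\mathcal G$ and $\mathcal W$, and set $c$ and $\omega$ to zero in $\Omega_\tau$. The part of $c$ coming from $\mathcal G$ already vanishes there. Since

$$
\int_{\Omega_\tau}\big(1+|r-b|^{-1}\big)\,db=O(\tau)
$$

uniformly in $r$, the error is $O(\tau)$ in $C^1$.

Choose a bounded, integrable, radial function $\nu\ge|c|+|\omega|$ that vanishes in $\Omega_\tau$. The symmetric matrix $\int\nu\, e_be_b^T\,db$ commutes with rotations about $r$. It therefore maps a tangential $x$ to a multiple of $x$, which $\Pi$ removes. So we may replace $\omega$ by $w=\omega+\nu\ge|c|$.

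Now divide $\{|b|\le1/d\}\setminus\Omega_\tau$ into cells of diameter at most $d$. In each cell of positive mass place one beacon, with $w_j=\int w$ and $w_ja_j=-\int c$, integrating over the cell. Then $|a_j|\le1$.

For any $r$, the cells within distance $\sqrt d$ of $r$ have total mass $O(d^{3/2})$. On each other cell, $e_b$ varies by $O(\sqrt d)$. The omitted tail has vanishing mass. The sums thus converge uniformly as $d\to0$. Their derivatives also converge over $\Omega'$, which is separated from all the cells. Take $d$ small enough. ∎

## 5 Steering on a Sphere

### 5.1 Cycles and Their Stability

Let $\mathcal M$ be the set of orthonormal pairs $\xi=(q,p)$, and put $n=q\times p$. For $U,W\in C^\infty(S^2)$, define the vector field $X_W$ on $\mathcal M$ by

$$
\dot q=p,\qquad \dot p=-q+\kappa n,\qquad \kappa=-dU(n)-\nabla^2W(p,n). \tag{2}
$$

Here $\nabla^2$ is the spherical Hessian and $\kappa$ is geodesic curvature. The function $U$ will be fixed once and for all. A *cycle* is a pair $(W,\gamma)$ in which $\gamma$ is the projection to $S^2$ of a periodic orbit of $X_W$. We call it *stable* if that orbit is exponentially stable.

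Along any curve, let primes denote arclength derivatives, and put $u=W$ and $v=dW(n)$. Since $n'=-\kappa p$,

$$
\nabla^2W(p,n)=v'+\kappa u'. \tag{3}
$$

Let $y$ be the signed distance from a branch of $\gamma$. The linearization of (2) about a cycle is a scalar second-order equation. We write it as $y''+(Ay)'+Qy=0$, or

$$
y'=z-Ay,\qquad z'=-Qy. \tag{4}
$$

By (3), adding $\frac12\alpha y^2$ to $W$ preserves the cycle, replaces $A$ by $A+\alpha$, and leaves $Q$ unchanged. Here $\alpha$ is any smooth function on $\gamma$ vanishing near its multiple points, and the added term is cut off in $y$. Also, $(z^2+Qy^2)'=(Q'-2AQ)y^2$. A cycle is therefore stable if

$$
Q>0\quad\text{and}\quad 2AQ>Q'. \tag{5}
$$

We use one standard property of the chain recurrent set of a smooth field $X$ on a compact manifold (Conley, 1978). Given a neighborhood of this set, every path with $|\dot\xi-X(\xi)|$ uniformly small enough eventually stays in that neighborhood. Otherwise, accumulation points of such paths would converge, as the error tends to zero, to a chain recurrent point outside it. For the same reason, the neighborhood contains the chain recurrent set of every nearby field.

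**Lemma 5.1.** *There are a function $U$, a cycle $(W_0,\gamma_0)$, a point $o\in\gamma_0$ and a constant $\bar\alpha>0$ with the following properties.*

1. *The curve $\gamma_0$ is simple and contains no circular arc, and $\nabla^2W_0(p,n)\ne0$ at $o$.*
2. *The chain recurrent set of $X_{W_0}$ consists of four hyperbolic periodic orbits. Only the one over $\gamma_0$ is stable.*
3. *Equation (4) is exponentially stable with $A+\alpha$ in place of $A$, for each constant $\alpha\in[0,\bar\alpha]$. For $\alpha=\bar\alpha$ it satisfies (5).*

*Proof.* See Appendix A.1. ∎

### 5.2 Deforming a Cycle

**Lemma 5.2.** *Let $\gamma_\beta:S^1\to S^2$, $0\le\beta\le1$, be a smooth family of immersions, and let $J\subset S^1$ be a finite union of disjoint closed arcs. Suppose that, for every $\beta$:*

- *$\gamma_\beta(J)$ contains no multiple point of $\gamma_\beta$ and no circular arc;*
- *near the closure of $S^1\setminus J$, the curve satisfies (2) with a fixed potential $W=V$.*

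*Then there is a smooth family of cycles $(W_\beta,\gamma_\beta)$ with $W_\beta=V$ near $\gamma_\beta(S^1\setminus J)$.*

*Proof.* The defect $f=-\kappa-dU(n)-\nabla^2V(p,n)$ is supported in the interior of $J$. On each component, choose an interior cutoff $\varphi\ge0$ with $\int\varphi\kappa'^2>0$ for all $\beta$. Set

$$
u=-\varphi\kappa'\,\frac{\int f}{\int\varphi\kappa'^2}.
$$

Integration by parts gives $\int\kappa u'=\int f$. Hence $f-\kappa u'$ has a compactly supported primitive $v$. Add $u+yv$, cut off in $y$, to $V$. By (3), this removes the defect. ∎

To create crossings we use *inverse moves*. Take two disjoint crossing-free arcs of an oriented curve that border the same face, both on their left or both on their right. Push one across the other along a path in that face. At the moment of tangency the arcs point in opposite directions, so their lifts to $\mathcal M$ do not meet. These are the strong second Reidemeister moves of Ito & Takimura (2020).

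**Lemma 5.3.** *Every smooth knot type has a diagram on $S^2$ whose underlying curve is obtained from $\gamma_0$ by finitely many inverse moves away from $o$.*

*Proof.* See Appendix A.2. ∎

**Proposition 5.4.** *There is a smooth family of stable cycles $(W_\beta,\gamma_\beta)$ from $(W_0,\gamma_0)$ to a cycle $(W_*,\gamma_*)$ of either of the following kinds.*

*(a) The curve $\gamma_*$ is arbitrarily $C^1$-close to a rotated copy of a given smooth oriented simple closed curve on $S^2$.*

*(b) The curve $\gamma_*$ underlies a diagram of a given smooth knot type.*

*Each $\gamma_\beta$ has finitely many multiple points and passes through $o$ with $\nabla^2W_\beta(p,n)\ne0$.*

*Proof.* We first construct cycles without regard to stability, changing nothing near $o$. Equation (2) is affine in $W$, so two potentials for the same curve can be joined by a segment. Families can thus be concatenated, and then smoothed by reparametrization.

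We keep all curves free of circular arcs by slightly perturbing the freely moving parts. This is possible because, by Thom's transversality theorem, a generic one-parameter family of arcs has no point with $\kappa'=\kappa''=\kappa'''=0$.

For (a), rotate the given curve so that it passes through $o$ with the same tangent as $\gamma_0$. A $C^1$-small change makes the two curves agree near $o$. Two such simple curves are isotopic on $S^2$ relative to a smaller arc about $o$, and Lemma 5.2 applies.

For (b), it suffices to perform one inverse move. Choose a point $q$ on the path in the face, and a direction $p$ perpendicular to the path. Alter the current potential in a small disc about $q$ to obtain $V$ with $\nabla^2V(p,n)\ne0$. The orbits through $(q,p)$ and $(q,-p)$ have geodesic curvature vectors

$$
-\big(dU(n)\pm\nabla^2V(p,n)\big)\,n. \tag{6}
$$

Short segments of these orbits therefore have a nondegenerate tangency. Shifting one initial point along $n$ takes them from being disjoint to crossing twice. Choose the sign of $\nabla^2V(p,n)$ so that the disjoint segments lie in the order required by the move. Choose the third derivatives of $V$ so that $\kappa'\ne0$ on both.

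Using Lemma 5.2, pull the two arcs through the face until they contain the disjoint segments. Then move the segments through the tangency. Lemma 5.2 applies to this stage with potential $V$, taking $J$ to be the four connecting arcs. This completes the move.

It remains to stabilize the family. We have $Q_\beta>0$ on a fixed arc about $o$. Hence some smooth $h>0$ on $S^1$, concentrated on that arc, satisfies $\oint hQ_\beta>0$ for all $\beta$.

Consider (4) with $A=N/h$ and $N$ large. The ratio $R=y/z$ obeys $R'=1-NR/h+Q_\beta R^2$. For a suitable constant $C$, the functions $h/N\pm C/N^2$ are a supersolution and a subsolution, so a periodic solution lies between them. One Floquet multiplier is therefore

$$
\exp\Big(-\frac1N\oint hQ_\beta+O(N^{-2})\Big).
$$

The product of the two multipliers is $\exp(-N\oint h^{-1})$. Fix $N$ so large that both lie in $(0,1)$ for every $\beta$, and that (5) holds at $\beta=0$.

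Add $\frac12\alpha_\beta y^2$ to $W_\beta$, where $\alpha_\beta$ is $N/h-A_\beta$ cut off near the multiple points. The parameter values of these points form a compact subset of $[0,1]\times S^1$ with finite fibers. The cutoff can thus be smooth and change $A$ arbitrarily little in $L^1$, uniformly in $\beta$. The monodromy of (4) is continuous under such changes, so all the new cycles are stable.

Finally, connect $W_0$ to the start of this family. First raise $\alpha$ from $0$ to $\bar\alpha$, and then interpolate linearly to $N/h-A_0$. Lemma 5.1 gives stability in the first stage, and (5) gives it in the second. None of these additions changes $\nabla^2W(p,n)$ on the curve. ∎

## 6 Configuration II: An Array for a Prescribed Route

**Theorem 6.1.** *(a) Let $\gamma$ be a smooth oriented simple closed curve in a plane or on a round sphere in $\mathbb R^3$. Every $C^1$ neighborhood of $\gamma$ contains an attracting route of some array.*

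*(b) Every smooth knot type contains an attracting route of some array.*

A plane curve is a $C^1$ limit of curves on large spheres. After scaling and a rigid motion, we may therefore use the family in Proposition 5.4.

Reindex it smoothly by the radius $\rho>0$ as $(W^\rho,\gamma^\rho)$. We take it to equal $(W_*,\gamma_*)$ for $\rho\le5/4$ and $(W_0,\gamma_0)$ for $\rho\ge7/4$. Put $X^\rho=\rho^{-1}X_{W^\rho}$, let $\Gamma^\rho\subset\mathcal M$ be the lift of $\gamma^\rho$, and let $I_0=[3/4,9/4]$.

### 6.1 Detecting Whether the Agent Follows the Cycle

**Lemma 6.2.** *For every sufficiently small $\delta>0$, there are a smooth function $\phi(\rho,q)$ and constants $T,\theta>0$ with the following properties. Let $\rho\in I_0$, and let $|\dot\xi-X^\rho(\xi)|\le\theta$ on $[0,T]$.*

1. *If $\xi(0)$ is within $\delta$ of $\Gamma^\rho$, then $\xi$ stays within $O(\delta)$ and ends within $\delta/2$ of $\Gamma^\rho$. The time average of $\phi$ is at most $-1$.*
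2. *If $\xi(T)$ is farther than $\delta/2$ from $\Gamma^\rho$, the time average of $\phi$ is at least $1$.*

*In case (b), we can also arrange that $\phi(1,\gamma_*(t))=-3+H'(t)$. Here $H$ is periodic and, at each crossing, is larger on the upper branch than on the lower branch.*

*Proof.* For small $\delta$, orbits starting within $\delta$ of $\Gamma^\rho$ converge to it at a uniform exponential rate. Let $d(\rho,q)$ be the distance from $q$ to $\gamma^\rho$.

We claim that there are $T_0,m>0$ such that $d$ has average at least $m$ on every orbit segment of duration $T_0$ that stays at least $\delta$ from $\Gamma^\rho$. Otherwise, compactness gives a forward orbit that avoids $\Gamma^\rho$ but projects into $\gamma^\rho$. Such an orbit must traverse $\gamma^\rho$ backward. This is impossible, since by (6) the two directions have different curvature vectors at $o$.

Choose a smooth $\phi$ within $1$ of $8d/m-3$ and equal to $-3$ where $d=0$. In case (b), choose $H$ with the required order at the crossings and constant near each passage through a crossing. Then $H'$ extends smoothly to $S^2$. Scale this extension to have size at most $1/2$, and add it to $\phi$.

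For large $T$, an exact orbit starting within $\delta$ ends within $\delta/4$, and its average of $\phi$ is at most $-2$. An exact orbit ending farther than $\delta/4$ must avoid the $\delta$-neighborhood until time $T-O(1)$. By the claim, its average is at least $2$ for large $T$. Fix such a $T$. Gronwall's inequality then supplies $\theta$. ∎

### 6.2 Construction of the Array

We choose, in order, a small $\delta$, a small $\eta$, a small $\tau$, an array from Lemma 4.2, and a large weight $K$. Constants in $O(\eta)$ and $O(\tau)$ are independent of later choices. Constants in $O(1/K)$ may depend on everything except $K$.

Write $r=\rho q$. Let $\chi(\rho)$ be a cutoff supported in $(1/2,3)$ and equal to $1$ on $I_0$. Define

$$
\mathcal W=\chi\,\rho\,W^\rho(q),\qquad 
\mathcal U=\chi\Big(U(q)+\log\rho-\rho-\eta\int_1^\rho\phi(\rho',q)\,d\rho'\Big).
$$

Put $P=1/\rho-1-\partial_\rho\mathcal U$, so that $P=\eta\phi$ on $I_0$. Fix $L$ with $|P|\le L-1$ for $1/2\le\rho\le3$ and all $\eta\le1$.

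Choose $g\in C_c^\infty(0,\infty)$ as follows.

- On $[1-\tau,1+\tau]$ it decreases linearly from $2L$ to $0$.
- On $[2-\tau,2+\tau]$ it decreases linearly from $0$ to $-2L$.
- Between these intervals, $|g|\le\eta/4$.
- We have $g\ge L$ on $[1/2,1]$ and $g\ge0$ below $1/2$.
- We have $g\le-L$ on $[2,3]$ and $g\le0$ above $3$.

Then

$$
P+g\ge1\quad(\rho\le1),\qquad P+g\le-2/3\quad(\rho\ge2). \tag{7}
$$

Let $\underline\rho\in(1,1+\tau)$ and $\overline\rho\in(2-\tau,2)$ be the points where $g$ equals $\eta/4$ and $-\eta/4$, respectively. Choose compact intervals $I_j\subset(j-\tau,j+\tau)$, for $j=1,2$, whose interiors contain $[1,\underline\rho]$ and $[\overline\rho,2]$, respectively.

The function $\mathcal G=\int_\rho^\infty g$ is quadratic in $\rho$ on each shell, and hence biharmonic there. Apply Lemma 4.2 with $\Omega'=\{\rho\in I_1\cup I_2\}$. Finally, add a beacon at the origin with weight $K$ and CB parameter $-1/K$.

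Let $s=x\cdot q$. The resulting array has $F=-Ksq+\tilde F$, where $\tilde F$ is independent of $K$ and bounded by some $C_0$. Write $x=sq+\sqrt{1-s^2}\,p$. Then (1) becomes

$$
\begin{aligned}
\dot\rho&=s, & \dot s&=(1-s^2)(\rho^{-1}-Ks)+\tilde F\cdot(q-sx),\\
\dot q&=\frac{\sqrt{1-s^2}}{\rho}\,p,\qquad & \dot p&=-\frac{\sqrt{1-s^2}}{\rho}\,q+\frac{\tilde F\cdot n}{\sqrt{1-s^2}}\,n .
\end{aligned} \tag{8}
$$

Put $B=\partial_\rho(\chi W^\rho)$. The Euclidean Hessian of $\mathcal W$ satisfies

$$
\nabla^2\mathcal W(p,n)=\rho^{-1}\chi\,\nabla^2W^\rho(p,n),\qquad \nabla^2\mathcal W(p,q)=dB(p),
$$

where the derivatives on the right are taken on $S^2$. Suppose that $s=O(1/K)$ and that $\rho$ is bounded away from zero. Then (8) and Lemma 4.2 give

$$
\dot\xi=X^\rho(\xi)+O(\eta+\tau)+O(1/K)\qquad(\rho\in I_0). \tag{9}
$$

They also show that $Z=K\rho+s+\rho B$ satisfies

$$
\dot Z=P+g+O(\tau)+O(1/K). \tag{10}
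$$

Note that $Z/K=\rho+O(1/K)$.

### 6.3 Proof of Theorem 6.1

**Step 1: Almost every solution becomes nearly tangential.** By Lemma 2.1, we may consider solutions defined for all $t\ge0$. Let $C_1=3(C_0+1)$. For $|s|\le3/4$, equation (8) gives

$$
\dot s\ge1\ \text{ if }Ks\le\rho^{-1}-C_1,\qquad \dot s\le-1\ \text{ if }Ks\ge\rho^{-1}+C_1 .
$$

Since $\rho>0$, the value of $s$ cannot stay below $-3/4$. Thus $Ks\ge-C_1$ from some time on.

Let $\rho_0=1/(C_1+1)$. While $\rho\le\rho_0$, we then have $\dot s\ge1$ whenever $Ks\le1$. The agent therefore leaves this ball, and any later entry has depth $O(K^{-2})$. So eventually $\rho\ge\rho_0/2$. If $s\le3/4$ at any later time, then eventually $|Ks|\le2/\rho_0+C_1$.

The only alternative is that $s>3/4$ for all large times. In that region, the divergence of (1) is $K(3s^2-1)+O(1)\ge1$. A bounded set of positive measure that stayed there would grow exponentially in volume. At unit speed, it can occupy only volume $O(t^3)$. This alternative therefore occurs on a null set, and (9)–(10) eventually apply to almost every solution.

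**Step 2: Each such solution settles in one of the two shells.** By (7) and (10), $\rho$ eventually stays within $O(1/K)$ of $[1,2]$. Divide the remaining time into blocks of duration $T$. The radius changes by $O(1/K)$ during a block. By (9), Lemma 6.2 applies to each block with the radius frozen.

Call a solution *locked* if $\xi$ is within $\delta$ of $\Gamma^\rho$ at the start of some block. By Lemma 6.2(1), the same then holds at the start of every later block. By (10), $Z$ falls by at least $\eta T/2$ over each later block on which $\rho\ge\underline\rho$. Hence $\rho$ eventually stays within $O(1/K)$ of $[1,\underline\rho]$.

If the solution is not locked, Lemma 6.2(2) applies to every block. Then $Z$ rises by at least $\eta T/2$ over each block on which $\rho\le\overline\rho$. Hence $\rho$ eventually stays within $O(1/K)$ of $[\overline\rho,2]$.

In either case, $\rho$ remains in $I_1$ or $I_2$, at a fixed distance from its endpoints.

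**Step 3: Reduction in the shells.** The shells contain no beacons, so the system is smooth there. With $\varepsilon=1/K$ and $\sigma=Ks$, the equation for $s$ takes the form

$$
\varepsilon\dot\sigma=D(\rho,\xi)-\sigma+O(\varepsilon),\qquad D=\rho^{-1}+\tilde F(\rho q,p)\cdot q .
$$

The critical manifold $\sigma=D$ is uniformly attracting. For small $\varepsilon$, Fenichel (1979, Theorem 9.1) gives a locally invariant manifold $\sigma=D+O(\varepsilon)$, with the estimate valid in $C^2$. It also gives a $C^1$ submersion onto this manifold along its stable fibers. This map commutes with the flow and moves $(\rho,\xi)$ by $O(\varepsilon)$. Every solution from Step 2 converges exponentially to its image.

Since $B=0$ in the shells, the equations on the invariant manifold are

$$
\dot\xi=X^\rho+O(\eta+\tau)+O(\varepsilon),\qquad 
\dot\rho=\varepsilon\big(\eta\phi+g(\rho)+O(\tau)+O(\varepsilon)\big), \tag{11}
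$$

with all errors in $C^1$. It suffices to study (11).

**Step 4: Almost every solution is locked.** On $I_2$ we have $X^\rho=\rho^{-1}X_{W_0}$. By Lemma 5.1 and the chain recurrence property, a solution that is not locked eventually stays near one of the three unstable periodic orbits. The neighborhoods can be prescribed before $\eta$ is chosen.

Let $\zeta$ be a coordinate on a small section to such an orbit. The return map of (11) is $C^1$-close to $(\zeta,\rho)\mapsto(E\zeta,\rho)$, where $E$ is a hyperbolic matrix with a nonzero expanding subspace.

In an adapted norm, split the difference of two points into its expanding component and the remainder. If the first is at least as large as the second, this inequality persists under iteration and the first grows geometrically. Two distinct points whose orbits remain in the neighborhood cannot differ in this way. All such points therefore lie on a Lipschitz graph of positive codimension.

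This graph is null in the section. The states that reach it under the flow form a null set, and so does their preimage under the fiber projection.

**Step 5: Locked solutions converge to one periodic orbit.** On $I_1$ we have $X^\rho=\rho^{-1}X_{W_*}$, and a locked solution stays within $O(\delta)$ of $\Gamma^1$. Consider the return map $(\zeta,\rho)\mapsto(\zeta^+,\rho^+)$ on a convex domain near this orbit.

Here $g'=-L/\tau$ and $|g|\le2L$. Integrating (11) over one return gives, in an adapted norm,

$$
|\partial_\zeta\zeta^+|\le\vartheta<1,\qquad |\partial_\rho\zeta^+|\le C,\qquad 
|\partial_\zeta\rho^+|\le C\varepsilon,\qquad 0\le\partial_\rho\rho^+\le1-\frac{c\varepsilon}{\tau}.
$$

The constants $\vartheta,C,c>0$ are independent of $\tau$, provided that $\varepsilon$ is then taken small enough.

Put $M=2C/(1-\vartheta)$. If $\tau<c/(MC)$, the return map contracts the norm $M\varepsilon|\zeta|+|\rho|$. Every locked solution thus converges exponentially to the same fixed point of the return map. Such solutions exist by Step 4, and the fixed point gives an exponentially stable periodic orbit. Its projection to $\mathbb R^3$ is an attracting route.

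**Step 6: The shape of the route.** On $I_1$, the integral $\int_1^\rho\phi$ and its angular derivatives are $O(\tau)$. Hence the angular field differs from $X^1$ by $O(\tau)+O(1/K)$ in $C^0$. The periodic orbit is within the same order of $\Gamma^1$. Also, $|\rho-1|\le\tau$ and $s=O(1/K)$. The route is therefore arbitrarily $C^1$-close to $\gamma_*$, which proves (a).

For (b), the radial projection of the route has the same crossing pattern as $\gamma_*$. Over one period, (11) gives

$$
K\dot\rho=\eta H'(t)+\big(g(\rho(0))-3\eta\big)+O(\tau)+O(1/K).
$$

Periodicity forces the constant in parentheses to be $O(\tau)+O(1/K)$. Thus

$$
K\big(\rho(t)-\rho(0)\big)=\eta\big(H(t)-H(0)\big)+O(\tau)+O(1/K).
$$

Since $\eta$ was fixed before $\tau$ and $K$, the prescribed upper branch lies farther from the origin at every crossing. The route has the required knot type. ∎

**Remark:** The direction of travel is prescribed along with the route. With two beacons, by contrast, Proposition 3.1 shows that it depends on the initial state.

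## 7 Routes That No Array Can Follow

Lemma 4.2 concealed the positivity of the weights in a direction normal to the motion. A route that explores a whole volume in all directions leaves no room for this.

Let $\mathfrak m_0$ be normalized volume on $\{|r|\le1\}\times S^2$. The *occupation measure* $\mathfrak m$ of a unit-speed path is the distribution of $(r,x)$ at a uniformly chosen time.

**Proposition 7.1.** *There are a constant $C$ and a weak neighborhood $\mathcal N$ of $\mathfrak m_0$ with the following property. If a trajectory segment of any array has duration at least $1$, stays in the unit ball, and has occupation measure in $\mathcal N$, then its curvature is at most $C$.*

*Proof.* Let $f_{b,a}=(x\cdot e_b-a)\Pi e_b$. Let $\mathcal P$ be the finite-dimensional space of fields $\Pi(v(r)+S(r)x)$, with $v$ and $S$ affine in $r$ and $S$ symmetric.

For $|b|\ge2$, subtract from $f_{b,a}$ its first-order Taylor polynomial in $r$. For $|b|<2$, subtract nothing. This gives

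$$
f_{b,a}\in\mathcal P+(1+|b|^2)^{-1}R_{b,a}.
$$

Over the unit ball, the fields $R_{b,a}$ are uniformly bounded. For each $d>0$, they are also uniformly Lipschitz where $|r-b|\ge d$. Every array thus has

$$
-\dot x=f+\Lambda R, \tag{12}
$$

where $f\in\mathcal P$, $\Lambda\ge0$, and $R$ is a convex combination of the $R_{b,a}$.

Fix a nonzero smooth $\psi\ge0$ supported in the open unit ball, and put $\Psi=\Pi(\nabla^2\psi)x$. Two integrations by parts show that $\Psi$ is orthogonal to $\mathcal P$ in $L^2(\mathfrak m_0)$.

The average of $f_{b,a}\cdot\Psi$ over $x\in S^2$ is

$$
\tfrac15\,e_b\cdot(\nabla^2\psi)e_b-\tfrac1{15}\Delta\psi .
$$

Moreover, $\sum_{i,j}\partial_i\partial_j(e_be_b^T)_{ij}=2|r-b|^{-2}$ as distributions. Consequently,

$$
\langle f_{b,a},\Psi\rangle_{\mathfrak m_0}=\frac{3}{10\pi}\int\frac{\psi(r)}{|r-b|^2}\,dr\ \ge\ \frac{2c}{1+|b|^2}
$$

for some $c>0$.

Measures weakly close to $\mathfrak m_0$ give uniformly small mass to small spatial balls. By the uniform bounds on $R_{b,a}$, we can therefore choose $\mathcal N$ so that $\langle R,\Psi\rangle_{\mathfrak m}\ge c$ for every $\mathfrak m\in\mathcal N$ and every array.

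For any fixed smooth $v$ and symmetric $S$, a unit-speed path in the ball satisfies

$$
\dot x\cdot(v+Sx)=\frac{d}{dt}\Big(x\cdot v+\tfrac12\,x\cdot Sx\Big)+O(1).
$$

Since the duration is at least $1$, the inner products of $\dot x$ with $\Psi$ and with a basis of $\mathcal P$ are bounded independently of the array.

The Gram matrix of this basis is uniformly positive for $\mathfrak m$ near $\mathfrak m_0$. Testing (12) against the basis gives $\|f\|\le C'(1+\Lambda)$. Testing against $\Psi$ gives

$$
c\Lambda\le C'+\epsilon\|f\|,
$$

where $\epsilon$ can be made arbitrarily small by shrinking $\mathcal N$. These inequalities bound $\Lambda$ and $\|f\|$, and hence $|\dot x|$. ∎

**Theorem 7.2.** *There is a smooth simple closed curve in $\mathbb R^3$ with a $C^1$ neighborhood that contains no trajectory segment of any array.*

*Proof.* Take $\mathcal N$ to be open. The measure $\mathfrak m_0$ is a weak limit of convex combinations of occupation measures of tiny circles in the open unit ball. Choose such a combination in $\mathcal N$, using circles of curvature greater than $2C$.

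Traverse these circles many times in the appropriate proportions, and join them by arcs of negligible relative length. Smoothing and a small perturbation give a simple closed curve $\gamma$ in the open ball. It has length greater than $1$, occupation measure in $\mathcal N$, and curvature greater than $C$ somewhere.

Proposition 7.1 applies to every trajectory segment sufficiently $C^1$-close to $\gamma$. The unit tangent of such a segment is $C$-Lipschitz in arclength. This property passes to $C^1$ limits and fails for $\gamma$. ∎

## 8 Conclusion

With finitely many fixed beacons, the beacon-referenced CB law can bring an agent, from almost every initial state, onto an arbitrarily accurate copy of any smooth simple closed planar or spherical route. It can do the same for some route of every smooth knot type. The positivity of attention prevents an extension to all space curves.

Several questions remain. The proof does not estimate how many beacons a given route needs, and its radial transport takes time of order $K$, so economical designs are still to be found. We have not characterized all the space curves that can be approximated. It would also be useful to add attention between agents, so that a group could hold a prescribed spacing along a noncircular route.

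## References

H. L. Cheah, M. Deghat, and J. Guivant. Bearing-only solution to the Fermat–Weber location problem for unicycle agent. arXiv:2605.22114, 2026.

C. Conley. *Isolated Invariant Sets and the Morse Index.* American Mathematical Society, 1978.

M. Deghat, I. Shames, B. D. O. Anderson, and C. Yu. Localization and circumnavigation of a slowly moving target using bearing measurements. *IEEE Trans. Automat. Control*, 59, 2014.

A. Enciso and D. Peralta-Salas. Knots and links in steady solutions of the Euler equation. *Ann. of Math.*, 175, 2012.

A. Enciso and D. Peralta-Salas. A problem of Ulam about magnetic fields generated by knotted wires. *Ergodic Theory Dynam. Systems*, 39, 2019.

N. Fenichel. Geometric singular perturbation theory for ordinary differential equations. *J. Differential Equations*, 31, 1979.

K. S. Galloway and B. Dey. Station keeping through beacon-referenced cyclic pursuit. *American Control Conference*, 2015.

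K. S. Galloway and B. Dey. Collective motion under beacon-referenced cyclic pursuit. *Automatica*, 91, 2018a.

K. S. Galloway and B. Dey. Beacon-referenced mutual pursuit in three dimensions. *American Control Conference*, 2018b.

K. S. Galloway and B. Dey. Beacon-referenced pursuit for collective motions in three dimensions. arXiv:1911.02895, 2019.

N. Ito and Y. Takimura. Strong and weak (1, 2) homotopies on knot projections and new invariants. arXiv:2011.07228, 2020.

E. W. Justh and P. S. Krishnaprasad. Natural frames and interacting particles in three dimensions. arXiv:math/0503390, 2005.

A. Karimian and R. Tron. Bearing-only navigation with field of view constraints. arXiv:2009.07308, 2020.

R. Li, Y. Shi, and Y. Song. Localization and circumnavigation of multiple agents along an unknown target based on bearing-only measurement: A three dimensional solution. *Automatica*, 94, 2018.

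J. Moser. Regularization of Kepler's problem and the averaging method on a manifold. *Comm. Pure Appl. Math.*, 23, 1970.

L. S. Pontryagin and L. V. Rodygin. Approximate solution of a system of ordinary differential equations involving a small parameter in the derivatives. *Soviet Math. Dokl.*, 1, 1960.

E. M. Stein. *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press, 1970.

M. H. Trinh, B.-H. Lee, and H.-S. Ahn. The Fermat–Weber location problem in single integrator dynamics using only local bearing angles. *Automatica*, 59, 2015.

W. Yao, H. Garcia de Marina, B. Lin, and M. Cao. Singularity-free guiding vector field for robot navigation. *IEEE Trans. Robotics*, 37, 2021.

F. Zhang, E. W. Justh, and P. S. Krishnaprasad. Boundary following using gyroscopic control. *IEEE Conference on Decision and Control*, 2004.

## Appendix A: Supplemental Proofs

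### A.1 Proof of Lemma 5.1

Start with $U=\epsilon q_1q_3$ and $W_0=-\frac32\epsilon q_3^2$. Then (2) gives

$$
\dot n=-\kappa p=\epsilon\,(n_1q_3+n_3q_1-3n_3p_3)\,p .
$$

For $\epsilon=0$, all orbits are great circles of period $2\pi$, labelled by $n$. Over such a circle, $(v\cdot q)p$ has average $\frac12n\times v$, and $(v\cdot p)p$ has average $\frac12(v-(v\cdot n)n)$.

First-order averaging (Moser, 1970) therefore gives a smooth variable $\tilde n=n+O(\epsilon)$ with $\dot{\tilde n}=\frac\epsilon2Y(\tilde n)+O(\epsilon^2)$ in $C^1$, where

$$
Y(n)=\big(\,n_1(n_2+3n_3^2),\ \ n_3^2-n_1^2+3n_2n_3^2,\ \ -n_3(n_2+3-3n_3^2)\,\big).
$$

Under $Y$, the circles $n_3=0$ and $n_1=0$ are invariant. On them we have, respectively,

$$
\dot n_2=-(1-n_2^2),\qquad \dot n_2=(1-n_2^2)(1+3n_2).
$$

Off these circles,

$$
\frac d{dt}\log|n_3/n_1|=-2n_2-3\le-1 .
$$

Thus $Y$ has four zeros:

- a sink at $(0,-1,0)$, with eigenvalues $-1,-2$;
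- a saddle at $(0,1,0)$, with eigenvalues $1,-4$;
- two sources at $(0,-1/3,\pm\sqrt8/3)$, with eigenvalues $7/3,8/3$.

Every other orbit runs from a source to the saddle or the sink, or from the saddle to the sink. The chain recurrent set of $Y$ consists of these four points.

For small $\epsilon$, the chain recurrent set of $X_{W_0}$ therefore lies over small fixed neighborhoods of them. In each neighborhood, the return map is $\tilde n+\pi\epsilon Y(\tilde n)+O(\epsilon^2)$ in $C^1$. Its only complete orbit there is a hyperbolic fixed point of the same type as the zero. This proves property 2. The stable orbit is exactly the great circle with $n=(0,-1,0)$.

Along this circle, $A=O(\epsilon)$ and $Q=1+O(\epsilon)$ in $C^1$. With an added constant damping $\alpha$, its monodromy in the coordinates $(n_1,n_3)$ is

$$
I-\pi\,\mathrm{diag}(\epsilon+\alpha,\ 2\epsilon+\alpha)+O(\epsilon^2+\alpha^2).
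$$

Choosing $\bar\alpha$ small, and then $\epsilon>0$ much smaller, gives property 3.

Properties 2 and 3 persist under small smooth perturbations. Replace the great circle by a nearby analytic simple curve that is not a circle. Perturb $W_0$ slightly so that $\nabla^2W_0(p,n)\ne0$ at one point $o$ of this curve. Finally, make a small change in the normal derivative of $U$ along the curve so that (2) holds again. This gives property 1. ∎

### A.2 Proof of Lemma 5.3

Draw the knot, cut open at an outer edge, in a disc disjoint from $\gamma_0$, with both ends on the boundary of the disc. Push a thin finger out of $\gamma_0$ and lead its tip along this diagram.

Call the finger *left* or *right* according to the side of the curve toward which it advances. A left finger can cross a strand by an inverse move if it meets that strand from the strand's left.

Suppose it meets a strand from the right. Just before doing so, take two adjacent arcs at the tip. Push one backward into the finger and then forward across the other. This is an inverse move, because both arcs have the interior of the finger on their right. The piece that emerges is a right finger, and it can cross the strand. The same operation turns a right finger into a left one. It takes place in an arbitrarily small disc, so it can also be used between the two sides of an earlier part of the finger.

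After finitely many moves, the tip has followed the whole diagram. Let $\gamma_{\rm out}$ be the outgoing side of the finger inside the disc, and let $\gamma_{\rm ret}$ be the rest of the closed curve. The arc $\gamma_{\rm out}$ reproduces the diagram, apart from at most one small kink at each change of type. Give it the crossings of the diagram, and resolve the kinks arbitrarily.

Place $\gamma_{\rm ret}$ above $\gamma_{\rm out}$, and at each of its self-crossings let the earlier passage be the upper one. Then $\gamma_{\rm ret}$ is an unknotted arc lying above the diagram. It can be pulled to a simple closing arc outside the disc. The resulting knot has the required type. ∎
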